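# A Logarithmic Law for the Age of Information of Lossless FCFS Multiple Access with Timestamped Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ nodes that deliver all their updates, in order, over a slotted collision channel with total load $1-\varepsilon$, where $1/N\le\varepsilon\le1/2$. We ask for the smallest average age of information (AoI) over all access protocols in which the content of a data packet is fixed when it is generated. For Bernoulli arrivals, the answer is $N\ln(1/\varepsilon)+O(N)$. The same law holds for the mean delay, which is of order $N/\varepsilon$ under TDMA. The law is attained by a collision-free polling protocol that reads only the timestamps of delivered packets. As $\varepsilon\to0$ and $\varepsilon N\to\infty$, the best polling protocol has average AoI $N(\ln(1/\varepsilon)-1+o(1))$, and random access can lower this by at most $(\ln3+o(1))N$. For renewal arrivals with finite variance and a mild tail condition, we bound the minimum on both sides by the quantiles of the inter-arrival time at tail probabilities of order $\varepsilon$.

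## I. Introduction

A monitor that tracks many devices needs a recent update from each of them. This need is measured by the age of information (AoI), the time elapsed since the newest received update was generated [1]. When the devices share a channel, the AoI depends on how the slots are assigned, and no device can see the queues of the others.

Li, Dong, Pan and Fan [2] analyzed such a network under CSMA/CA, with Bernoulli arrivals of rate $p$ per node, unbounded first-come-first-served (FCFS) buffers and one-slot packets. Their model requires a collision probability below $1/2$. By their fixed-point equations, this forces $(N-1)p<(\ln2)/2$. Their AoI formula therefore diverges before the load of a large network reaches $0.35$, and it always exceeds $2.88(N-1)$. They suggest combining fixed and random access as a next step. We ask how much any such combination can achieve.

Higher loads can be carried by other protocols. Splitting algorithms reach $0.487$ with an infinite population. TDMA carries every load $\lambda=Np<1$, with mean delay of order $N/(1-\lambda)$ [3]. The protocol of Ouyang and Teneketzis [4] has a delay guarantee of the same order, even for unknown and unequal rates. Mohan et al. [5] design hybrid protocols for a different setting, in which headers or sensing mini-slots reveal the current queue state of the transmitting node.

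The lower bounds that we know of remain of order $N$ when $1/N\le1-\lambda\le1/2$. They include the AoI bounds in [6], [7] and the delay bound for acknowledgement-based protocols in [8]. A scheduler that sees every queue also has mean delay $O(N)$ in this range. A factor of order $1/(1-\lambda)$ thus separates these lower bounds from the guarantees above.

In this paper, we close this gap for packets whose content is fixed at generation. A status update carries its generation time. If this timestamp is $x/p$ slots old, its node has generated another packet with probability about $1-e^{-x}$. Waiting until $x\approx\ln(1/(1-\lambda))$ before polling the node therefore wastes few enough slots. Our main result is that contention, jamming and control packets cannot shorten this wait by more than $O(N)$. For general renewal traffic, the wait is set by the tail of the inter-arrival time.

Several ingredients come from earlier work. The converse uses a genie of the kind that Molle [9] introduced to bound throughput, together with the rectangle property from communication complexity. The protocol combines access by generation time [3], maximum-age-first scheduling [10] and periodic checking [11]. Its backlog is bounded by Kingman's squaring argument [12].

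Section II defines the network and the protocols. Section III states the bounds and the resulting laws. Section IV evaluates them, Section V concludes, and the Appendix contains the proofs.

## II. System Model

There are $N\ge2$ nodes, and the slots are numbered $m=0,1,\dots$. A node generates its $j$-th packet at the start of slot $g_j=X_1+\dots+X_j$, and we set $g_0=0$. The node index is omitted when it is clear. All inter-arrival times, at all nodes, are independent copies of a positive integer random variable $X$. We write
$$
p=\frac1{\mathbb E X},\qquad \nu=p^2\,\mathbb E X^2<\infty,\qquad \bar F(x)=\Pr\{X>x\}.
$$
The load is $\lambda=Np<1$, and $\varepsilon=1-\lambda$. The Bernoulli arrivals of [2] correspond to $\bar F(x)=(1-p)^x$ and $\nu=2-p$.

Buffers are unbounded and FCFS, and no packet is dropped. In each slot, a node stays silent, sends its head-of-line *data* packet if it has one, or sends a *control* packet with any content. At the end of the slot, all nodes learn whether there were zero, one or more transmitters. If there was exactly one, they also learn its identity and the content of its packet. A data packet is delivered when it is the only transmission in its slot. A slot without a delivery is *wasted*.

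A *protocol* chooses each node's action from the node's identity, its own arrivals so far, the past feedback, its private randomness and a common random variable. It may depend on $N$ and on the law of $X$. The content of data packet $j$ includes $g_j$, and may include anything else that the node knows at the start of slot $g_j$. **This content is not changed afterwards.** All contents belong to a countable alphabet.

The class contains the CSMA/CA protocol of [2], with any back-off rule, as well as ALOHA, splitting algorithms, TDMA and their mixtures. We call a protocol a *polling protocol* if, in each slot, only one node may transmit, and this node is determined by the past feedback and the common randomness.

Let $d_j\ge g_j$ be the slot in which packet $j$ is delivered, with $d_j=\infty$ if there is none. Let $U_n(m)$ be the generation slot of the newest packet of node $n$ delivered before slot $m$, or $0$ if there is none. The AoI and the average AoI are
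$$
\Delta_n(m)=m-U_n(m),\qquad 
\bar\Delta=\limsup_{M\to\infty}\frac1{NM}\sum_{n=1}^N\sum_{m<M}\mathbb E\Delta_n(m).
$$
We denote the infimum of $\bar\Delta$ over all protocols by $\Delta^*$, and over polling protocols by $\Delta^*_{\rm poll}$.

Let $\alpha(m)=m-\max\{g_j:g_j\le m\}$. Since packets are delivered in order,
$$
\Delta_n(m)=\alpha(m)+\sum_{j\ge1}X_j\,\mathbf 1\{g_j\le m\le d_j\}. \tag{1}
$$
We call $[g_{j-1},g_j)$ the $j$-th *gap*. The sum of $\alpha(m)$ over this gap is $X_j(X_j-1)/2$.

## III. Wasted Slots and Minimum Average AoI

We first derive a lower bound that applies to every protocol. We then construct a polling protocol and compare the two bounds.

### A. A Lower Bound for Every Protocol

For the analysis only, a genie inspects the nodes in the order $1,\dots,N$ in each slot. It stops when it has found two transmitters or has inspected every node. The *record* before slot $m$ consists of the common randomness, the inspected actions in earlier slots, and the contents of earlier lone transmissions. The record determines the feedback.

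A *default rule* uses the record to assign to each node a default action, either silence or data, for the next slot. A node *deviates* in a slot if it is inspected and does not take its default action. The following lemma bounds the number of deviations by the number of wasted slots.

**Lemma 1.** Every protocol has a default rule such that, in each slot,
$$
\mathbb E[\text{number of deviating nodes}]\le\kappa\Pr\{\text{the slot is wasted}\},
$$
with $\kappa=3$. For polling protocols, this holds with $\kappa=1$.

*Proof.* See Appendix A.

Until a node deviates, the record cannot show whether a packet is waiting behind the ones already delivered. Deviations are rare at high load, so the protocol must usually wait until such a packet is very likely to exist. The next proposition makes this precise.

**Proposition 1.** Consider a protocol with $\kappa$ as in Lemma 1, and let $\kappa\varepsilon/\lambda\le s<1$. Suppose that $a,H>0$ satisfy
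$$
pH\le\sqrt{\nu/s},\qquad x+a\bar F(x)\ge H\quad\text{for all integers }x\ge0. \tag{2}
$$
Then
$$
\bar\Delta\ge\left(1-3\nu^{3/4}s^{1/4}\right)H-as-\frac{\nu}{2p}-\frac12. \tag{3}
$$

*Proof.* See Appendix B.

### B. Timestamp Polling

The protocol has one parameter, an integer $L\ge1$. Each node $n$ has a publicly known *frontier* $f_n$, initially $0$. In slot $m$, let $n$ be the node with the smallest frontier, with ties broken by index.

1. If $m<f_n+L$, all nodes stay silent.
2. Otherwise, node $n$ is polled. If it has a head-of-line packet generated in a slot $g\le f_n+L$, it sends this packet, and $f_n$ becomes $g$.
3. If the polled node has no such packet, it stays silent, and $f_n$ increases by $L$.

The delivered packets of node $n$ are always exactly those generated by slot $f_n$. The protocol is deterministic and collision-free, and it uses no control packets.

**Proposition 2.** Let $K=\lceil X/L\rceil$, and suppose that $\eta=1-\lambda\mathbb EK>0$. Timestamp polling satisfies
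$$
\bar\Delta\le pL\,\mathbb E[XK]-\frac{\nu}{2p}+\frac12+\beta+2\sqrt{\frac{\beta\nu}{p}}, \tag{4}
$$
where
$$
\beta=N\left(1+\frac\nu\lambda\right)+\frac{\nu+2}{2\eta}. \tag{5}
$$
For Bernoulli arrivals, (4) also holds with
$$
\beta=\frac1\lambda\sqrt{\frac{3N}{\eta}}+\frac2\eta. \tag{6}
$$

*Proof.* See Appendix C.

### C. Minimum Average AoI of the Network

For the traffic model of [2], the two propositions give the following law.

**Theorem 1.** Let the arrivals be Bernoulli.

(i) There is an absolute constant $C$ such that, whenever $1/N\le\varepsilon\le1/2$,
$$
\left|\Delta^*-N\ln\frac1\varepsilon\right|\le CN.
$$

(ii) If $\varepsilon\to0$ and $\varepsilon N\to\infty$, then
$$
\Delta^*_{\rm poll}=N\left(\ln\frac1\varepsilon-1+o(1)\right),\qquad 
0\le\Delta^*_{\rm poll}-\Delta^*\le(\ln3+o(1))N.
$$

(iii) If $\lambda\in(0,1)$ is fixed and $N\to\infty$, then timestamp polling with a suitable $L$ achieves
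$$
\frac{\bar\Delta}{N}\le\frac{\ln(1/\varepsilon)}{\lambda^2}+\frac{\varepsilon\ln^2(1/\varepsilon)}{\lambda^3}-\frac1\lambda+o(1). \tag{7}
$$

*Proof.* See Appendix D.

The logarithm in Theorem 1 is a quantile of the geometric distribution. For a general inter-arrival time, define
$$
q(y)=\min\{x\in\{0,1,\dots\}:\bar F(x)\le y\}.
$$

**Theorem 2.** Let $1/N\le\varepsilon\le1/2$. For every law of $X$ with $\nu<\infty$ and every $\delta\in(0,1)$,
$$
\Delta^*\ge\left(1-\delta-5\nu^{3/4}\varepsilon^{1/4}\right)q(6\varepsilon/\delta)-2\nu N.
$$
If, for some positive integer $x_0$, we have $\bar F(2x)\le\bar F(x)/4$ for all integers $x\ge x_0$, then also
$$
\Delta^*\le\max\{x_0,\,q(\varepsilon/4)\}+16\nu N.
$$

*Proof.* See Appendix E.

*Remark 1.* Let $X=\lceil\theta\xi\rceil$, where $\xi$ is a fixed positive continuous random variable and $\theta$ is chosen so that $\mathbb EX=N/\lambda$. Let $\varepsilon\to0$ with $\varepsilon\ge1/N$. In each case below, $\nu$ stays bounded and we may take $x_0=O(N)$. Theorem 2, with $\delta$ arbitrarily small, gives the following.

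- If $\Pr\{\xi>x\}=e^{-x^\gamma}$ with $\gamma>0$, then $\Delta^*\sim N(\ln(1/\varepsilon))^{1/\gamma}/\Gamma(1+1/\gamma)$.
- If $\Pr\{\xi>x\}=(1+x)^{-\gamma}$ with $\gamma>2$, then $\Delta^*=\Theta(N\varepsilon^{-1/\gamma})$.
- If $\xi$ is bounded, then $\Delta^*=O(N)$.

Unlike the heavy-traffic delay of a single queue, the order of $\Delta^*$ is therefore not determined by two moments.

*Remark 2.* Define the mean delay $\bar D$, by Little's law, as $1/p$ times the long-run average expected queue length per node. This amounts to deleting $\alpha(m)$ from (1) and replacing the weight $X_j$ by $1/p$. With this change, Appendix B gives (3) for $\bar D$, with $1/p$ in place of $\nu/(2p)+1/2$. These two quantities are equal for Bernoulli arrivals. Appendix C gives
$$
\bar D\le L\,\mathbb EK-\frac1p+1+\frac\beta\lambda. \tag{8}
$$
With the parameters of Appendix D, parts (i) and (ii) of Theorem 1 therefore also hold for the minimum mean delay.

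## IV. Numerical Results

Table I evaluates (7) and (8) for Bernoulli arrivals as $N\to\infty$. In this limit, (8) becomes $\bar D/N\le\lambda^{-2}\ln(1/\varepsilon)-\lambda^{-1}$. The last column is the classical TDMA value $1/(2\varepsilon)$ for Poisson arrivals [3]. All entries come from the formulas, not from simulation.

**Table I. AoI and delay divided by $N$**

| Load $\lambda$ | Timestamp polling, AoI | Timestamp polling, delay | TDMA, delay |
|---|---|---|---|
| 0.5 | 2.69 | 0.77 | 1 |
| 0.75 | 2.27 | 1.13 | 2 |
| 0.9 | 2.46 | 1.73 | 5 |
| 0.99 | 3.91 | 3.69 | 50 |
| 0.999 | 5.97 | 5.92 | 500 |

All these loads lie beyond the range of the CSMA/CA model in [2]. Even at load $0.9$, timestamp polling has a smaller AoI than that model gives at any load. At moderate loads, (7) is only an achievable value, and we do not claim that it is optimal.

## V. Conclusion

For lossless FCFS networks with Bernoulli arrivals and packet contents fixed at generation, the minimum average AoI is $N\ln(1/\varepsilon)+O(N)$ when $1/N\le\varepsilon\le1/2$. Polling by timestamps attains this law, and mixing in random access can affect only the term of order $N$. We have not determined whether any of the remaining $(\ln3)N$ can be gained. The lower bound does not cover systems that drop or reorder packets, rewrite headers at transmission time, or sense the channel in less than a slot.

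## Appendix

### A. Proof of Lemma 1

For a polling protocol, let the default be data for the designated node and silence for the others. At most one node deviates, and a deviation wastes the slot.

Now consider any protocol, and fix the common randomness. Call a node's arrival sequence and private randomness its *input*. A given record occurs exactly when each node, on receiving the feedback implied by that record, produces the actions and contents that the record lists for it. This event is an intersection of $N$ events, each involving one input. Hence the inputs are independent given the record, and so are the actions in the next slot.

Condition on the record. Let $\pi_n$ be the probability that node $n$ sends data, and let $w$ be the probability that the slot is wasted.

*Case 1: some $\pi_i\ge1/2$.* Take the first such $i$. Let the default be data for $i$ and silence for the others. Let $z_0,z_1,z_2$ be the probabilities that zero, one, and at least two other nodes transmit. Then
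$$
w\ge(1-\pi_i)z_0+\pi_iz_1+z_2.
$$
At most two transmitters are inspected, so the expected number of deviations is at most
$$
(1-\pi_i)+z_1+2z_2=(1-\pi_i)z_0+(2-\pi_i)z_1+(3-\pi_i)z_2\le3w.
$$

*Case 2: all $\pi_n<1/2$.* Let every default be silence. A delivery requires an odd number of data senders, which has probability $\frac12\big(1-\prod_n(1-2\pi_n)\big)\le\frac12$. Thus $w\ge1/2$. There is one deviation in a delivery slot and at most two in a wasted slot. The expected number is therefore at most $1+w\le3w$. ∎

### B. Proof of Proposition 1

We may assume that $\bar\Delta<\infty$. Extend the protocol and the default rule arbitrarily to histories of probability zero, keeping the rule that an empty node cannot send data.

*Step 1: a comparison run.* Fix a node $n$ and an index $j\ge1$. The *stopped run* has the same randomness and arrivals as the real run, except that node $n$ generates nothing after slot $g_{j-1}$. Let $g_{j-1}+\tau_j$ be the first slot at or after $g_{j-1}$ in which $n$ deviates in the stopped run, with $\tau_j=\infty$ if there is none. The stopped run does not use $X_j$, so $\tau_j$ and $X_j$ are independent.

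Put $Y_j=d_j+1-g_{j-1}$. We claim that:

(a) If $\tau_j<X_j$, then $n$ deviates in its $j$-th gap in the real run.

(b) If $d_j<\infty$ and $n$ does not deviate in slots $g_{j-1},\dots,d_j$ of the real run, then $\tau_j<Y_j$.

Claim (a) holds because the runs coincide before slot $g_j$.

For (b), suppose that $n$ deviates in neither run during these slots. The records agree before slot $g_{j-1}$. Suppose that they agree before a slot $m\in[g_{j-1},d_j)$. The other nodes then act identically in the two runs, so $n$ is inspected in both or in neither. If it is not inspected, its action does not enter the record. If it is inspected, it takes the same default action in both runs. If it delivers a packet, this packet has the same index in both runs, and the index is below $j$. Its content was fixed by slot $g_{j-1}$, so the contents agree too.

By induction, the records agree before slot $d_j$. In that slot, $n$ is inspected in both runs. It sends data in the real run without deviating, so it also sends data in the stopped run. But there it has already delivered all its $j-1$ packets. This contradiction proves (b).

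Let $E_j$ be the event that $n$ deviates during $[g_{j-1},g_{j-1}+H)$ in the real run. By (b),
$$
\min(Y_j,H)\ge\min(\tau_j,H)-H\mathbf 1_{E_j}. \tag{9}
$$

*Step 2: counting deviations.* Since $\bar\Delta<\infty$, there is a sequence $M\to\infty$ along which $\sum_n\mathbb E\Delta_n(M)$ is bounded. All limits below are along this sequence.

Node $n$ holds at most $\Delta_n(M)$ packets at the start of slot $M$. By the elementary renewal theorem, the expected number of deliveries before slot $M$ is therefore $\lambda M+o(M)$. By Lemma 1, the expected number of deviations before slot $M$ is at most $\kappa\varepsilon M+o(M)$.

Set $k=\lceil2\sqrt{\nu/s}\,\rceil$ and $J=\lfloor pM-M^{2/3}\rfloor$. Chebyshev's inequality gives $\Pr\{g_{J+k}+H>M\}\to0$. The gaps of a node are disjoint and $NJ\sim\lambda M$, so
$$
\frac1{NJ}\sum_{n=1}^N\sum_{j\le J+k}\Pr\{n\text{ deviates in its gap }j\}\le s+o(1). \tag{10}
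$$

Write $\langle\cdot\rangle$ for the expectation averaged over $n\le N$ and $j\le J$, and put $\bar F(\infty)=0$. By independence, (a) and (10), we have $\langle\bar F(\tau_j)\rangle\le s+o(1)$. Condition (2) gives $\min(\tau_j,H)\ge H-a\bar F(\tau_j)$. Hence
$$
\langle\min(\tau_j,H)\rangle\ge H-as-o(1). \tag{11}
$$

If $E_j$ occurs, then either one of the gaps $j,\dots,j+k-1$ contains a deviation of $n$, or their total length is less than $H$. Since $H\le k/(2p)$, the latter event has probability at most $4\nu/k$ by Chebyshev's inequality. Using (10) and $s<1\le\nu$, we obtain
$$
\langle\mathbf 1_{E_j}\rangle\le ks+\frac{4\nu}k+o(1)\le5\sqrt{\nu s}+o(1). \tag{12}
$$

*Step 3: summing the AoI.* Multiply (9) by $pX_j$ and average. For the first term on the right, use independence and (11). For the second, use the Cauchy–Schwarz inequality and (12). This gives
$$
p\langle X_j\min(Y_j,H)\rangle\ge H-as-3\nu^{3/4}s^{1/4}H-o(1). \tag{13}
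$$

Suppose that $g_J+H\le M$. Then each packet $j\le J$ is counted in (1) in at least $\min(Y_j,H)-X_j$ slots before $M$. Therefore
$$
\sum_{m<M}\Delta_n(m)\ge\sum_{j\le J}\left[X_j\min(Y_j,H)-\frac{X_j(X_j+1)}2\right].
$$
On the complementary event, the left side is nonnegative and the right side is at most $Hg_J$. By Cauchy–Schwarz, $\mathbb E[Hg_J;\,g_J+H>M]=o(M)$. Taking expectations, summing over $n$, dividing by $NM$ and using (13) proves (3). ∎

### C. Proof of Proposition 2

Let $K_j=\lceil X_j/L\rceil$. The successive frontiers of a node are the points
$$
g_{j-1}+iL,\qquad j\ge1,\quad 0\le i<K_j,
$$
which we call its *marks*. They depend only on its own arrivals. A mark $f$ is *due* from slot $f+L$ on, and it is *handled* by the poll made at frontier $f$. In each slot, the protocol handles the smallest unhandled mark in the network, if that mark is due.

Packet $j$ is delivered when the last mark of gap $j$ is handled. This mark is due from slot $v_j=g_{j-1}+K_jL$, so $g_j\le v_j\le d_j$.

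We use the following consequence of Wald's identity and the elementary renewal theorem. For $\psi\ge0$ with $\mathbb E\psi(X)<\infty$,
$$
\frac1M\,\mathbb E\sum_{j:\,g_{j-1}<M}\psi(X_j)\longrightarrow p\,\mathbb E\psi(X). \tag{14}
$$

*Step 1: the backlog of marks.* Let $B(u)$ be the number of marks $f\le u$, over all nodes, that are unhandled at the start of slot $u+L$. Let $I(u)=\mathbf 1\{B(u)=0\}$, and let $A(u)$ be the number of marks equal to $u$. Then
$$
B(u+1)=B(u)-1+I(u)+A(u+1).
$$
We show that
$$
\limsup_{M\to\infty}\frac1M\sum_{u<M}\mathbb EB(u)\le\beta. \tag{15}
$$

Put $r=p\,\mathbb EK$, so that $Nr=1-\eta$ and $r/p<1/\lambda$. Since $0\le K-X/L<1$, we have $0\le r-1/L<p$. Writing $K-rX=(K-X/L)-(r-1/L)X$ shows that $\mathbb E(K-rX)^2\le1+\nu$.

Reveal each $X_j$ at time $g_{j-1}$. In this filtration,
$$
W(u)=\sum_{n=1}^N\ \sum_{j:\,g_{j-1}\le u}(K_j-rX_j)
$$
is a martingale. The long-run average of its expected squared increments is at most $\lambda(1+\nu)$.

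Let $u+R_n(u)$ be the first generation slot of node $n$ after $u$. Let $P_n(u)$ be the number of its marks strictly between $u$ and $u+R_n(u)$. Define $\Phi_n=P_n-rR_n$ and $\Phi=\sum_n\Phi_n$. Since $P_n\le1+R_n/L$ and $r\ge1/L$,
$$
-rR_n\le\Phi_n\le1. \tag{16}
$$
By (14), the upper long-run average of $\mathbb ER_n(u)$ is at most $p\,\mathbb E[X(X+1)/2]\le\nu/p$.

The definitions give $\sum_{u'\le u}A(u')+\Phi(u)=W(u)+Nru$. Thus the adapted process $Z=B+\Phi$ satisfies
$$
Z(u+1)=Z(u)+I(u)-\eta+W(u+1)-W(u). \tag{17}
$$
Square this identity, take expectations and sum over $u<M$. Since $BI=0$ and $(I-\eta)^2\le1$,
$$
\mathbb EZ(M)^2+2\eta\sum_{u<M}\mathbb EB(u)\le2\sum_{u<M}\mathbb E[\Phi(u)(I(u)-\eta)]+(\nu+2)M+o(M). \tag{18}
$$
By (16), the right side is $O(M)$. Hence $\mathbb EZ(M)=O(\sqrt M)$, and (17) shows that the average of $\mathbb EI(u)$ tends to $\eta$.

Since $\Phi\le N$, we have
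$$
\Phi(I-\eta)\le N(I-\eta)+\eta(N-\Phi).
$$
The upper long-run average of the expected right side is at most $\eta N(1+\nu/\lambda)$. Substituting in (18) proves (15) with $\beta$ as in (5).

For Bernoulli arrivals, $R_n(u)$ is geometric with mean $1/p$. The nodes are independent, so (16) gives
$$
\operatorname{Var}\Phi(u)\le N(1+2r^2/p^2)\le3N/\lambda^2.
$$
Moreover, $\Phi_n(u)$ is a function of the independent variables $\alpha(u)$ and $R_n(u)$, and $\alpha(u)$ converges in total variation. By (16), $\mathbb E\Phi(u)$ converges. Replacing $\Phi(u)$ by $\Phi(u)-\mathbb E\Phi(u)$ in (18) therefore changes the sum by $o(M)$.

The average of $\mathbb E(I-\eta)^2$ tends to $\eta(1-\eta)$. By Cauchy–Schwarz, the sum on the right of (18) is at most $M\sqrt{3N\eta}/\lambda+o(M)$. Since $\nu\le2$, this proves (15) with $\beta$ as in (6).

*Step 2: the AoI.* Split the indicator in (1) into the ranges $g_j\le m\le v_j$ and $v_j<m\le d_j$. The first range, together with $\alpha$, contributes
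$$
\frac{X_j(X_j-1)}2+X_j(K_jL-X_j+1)
$$
for packet $j$. By (14), this yields the first three terms of (4).

For the second range, put $\ell(m)=m-f-L$ if a mark $f$ is handled in slot $m$, and $\ell(m)=0$ otherwise. That mark is counted in $B(u)$ for $f\le u\le m-L$. Hence
$$
\sum_{m<M}\ell(m)\le\sum_{u<M}B(u). \tag{19}
$$

Fix a node and a slot $m$. Its packets with $v_j<m\le d_j$ have consecutive indices. Since the smallest mark is handled first, each satisfies $1\le m-v_j\le\ell(m)$. Their marks $v_j-L$ thus lie in an interval of length $\ell(m)$, and each mark lies in its packet's gap. Apart from the first and the last, these gaps lie inside that interval, so their total length is at most $\ell(m)$.

For the first and last packets and any $z>0$, use $X_j\le z\ell(m)+(X_j-z(m-v_j))^+$. We obtain
$$
\sum_jX_j\mathbf 1\{v_j<m\le d_j\}\le(1+2z)\ell(m)+\sum_{j:\,v_j<m}\big(X_j-z(m-v_j)\big)^+.
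$$
Summed over $m$, packet $j$ contributes at most $X_j^2/(2z)$ to the last term. By (14), (15) and (19), the second range contributes at most $(1+2z)\beta+\nu/(2pz)$ to $\bar\Delta$. Taking $z=\sqrt{\nu/(4p\beta)}$ proves (4).

Finally, packet $j$ spends $K_jL-X_j+1$ slots in the first range. In slot $m\ge L$, at most $B(m-L)$ packets in the network are in the second range. Together with (14) and (15), this proves (8). ∎

### D. Proof of Theorem 1

*Lower bounds.* The lower bound in (i) is trivial for $\varepsilon\ge1/4$ if $C\ge\ln4$. Let $\varepsilon<1/4$, so that $s=\kappa\varepsilon/\lambda<1$. Put
$$
h=-\ln(1-p),\qquad a=\frac1{hs},\qquad H=\frac{1+\ln(1/s)}h.
$$
The inequality $e^t\ge1+t$, with $t=\ln(1/s)-hx$, gives $x+ae^{-hx}\ge H$. Since $h\ge p$ and $\nu\ge3/2>4/e$,
$$
pH\le1+\ln(1/s)\le\frac2{\sqrt{es}}\le\sqrt{\nu/s}.
$$
Thus (2) holds. Using $1/h\ge1/p-1\ge N-1$ and $\nu/(2p)+1/2=N/\lambda$, Proposition 1 gives
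$$
\bar\Delta\ge(N-1)\ln\frac{\lambda}{\kappa\varepsilon}-\frac N\lambda-\frac{6N}\lambda s^{1/4}\left(1+\ln\frac1s\right).
$$
The last term is $O(N)$, and it is $o(N)$ as $\varepsilon\to0$. Also $\ln(1/\varepsilon)\le\ln N$ when $\varepsilon\ge1/N$. This proves the lower bound in (i). In the regime of (ii), it gives
$$
\bar\Delta\ge N\left(\ln\frac1\varepsilon-1-\ln\kappa-o(1)\right), \tag{20}
$$
uniformly over the protocols with the given $\kappa$.

*Upper bounds.* For $\delta\in(0,1)$, take
$$
L=\left\lceil\frac1p\ln\frac1{(1-\delta)\varepsilon}\right\rceil,\qquad y=(1-p)^L\le(1-\delta)\varepsilon.
$$
Then $\mathbb EK=1/(1-y)$ and $\eta=(\varepsilon-y)/(1-y)\ge\delta\varepsilon$. By memorylessness,
$$
\mathbb E[XK]=\sum_{i\ge0}\mathbb E[X;\,X>iL]=\frac1{p(1-y)}+\frac{Ly}{(1-y)^2}.
$$
Since $1-y\ge\lambda$, (4) and (6) give
$$
\bar\Delta\le\frac L\lambda+\frac{\varepsilon pL^2}{\lambda^2}-\frac N\lambda+1+\beta+2\sqrt{\frac{2\beta N}\lambda},\qquad
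\frac\beta N\le\frac1\lambda\sqrt{\frac3{\delta\varepsilon N}}+\frac2{\delta\varepsilon N}. \tag{21}
$$

For (i), take $\delta=1/2$. Then $\beta=O(N)$. Since $\varepsilon\ln^2(1/\varepsilon)$ is bounded, (21) gives $\bar\Delta\le N\ln(1/\varepsilon)+O(N)$.

For (ii) and (iii), take $\delta=(\varepsilon N)^{-1/2}$. Then $\beta=o(N)$ and $L=(N/\lambda)\ln(1/\varepsilon)+o(N)$. For fixed $\lambda$, (21) gives (7). As $\varepsilon\to0$, it gives $\bar\Delta\le N(\ln(1/\varepsilon)-1+o(1))$. Combining this with (20) for $\kappa=1$ and $\kappa=3$ proves (ii). ∎

### E. Proof of Theorem 2

*Lower bound.* Put $s=6\varepsilon\ge3\varepsilon/\lambda$. If $s\ge\delta$, the quantile is zero and there is nothing to prove. Otherwise, let $H=q(s/\delta)\ge1$ and $a=\delta H/s$.

For integers $0\le x<H$, we have $\bar F(x)>s/\delta$, so $a\bar F(x)\ge H$. Also,
$$
\mathbb EX^2\ge H^2\bar F(H-1)\ge H^2s.
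$$
Thus (2) holds. The bound follows from (3), since $3\cdot6^{1/4}<5$ and $\nu/(2p)+1/2\le2\nu N$.

*Upper bound.* Take $L=\max\{x_0,q(\varepsilon/4)\}$. The tail condition gives
$$
\mathbb EK-1=\sum_{i\ge1}\bar F(iL)\le\sum_{i\ge0}2^i\bar F(2^iL)\le2\bar F(L)\le\frac\varepsilon2.
$$
Hence $\eta\ge\varepsilon/2\ge1/(2N)$, and (5) gives $\beta\le6\nu N$. Since $K\le1+X/L$, we have $pL\,\mathbb E[XK]\le L+\nu/p$. Using $2\sqrt{\beta\nu/p}\le\beta+\nu/p$ and $1/p\le2N$ in (4), we conclude that
$$
\bar\Delta\le L+\frac{3\nu}{2p}+\frac12+2\beta\le L+16\nu N.\qquad∎
$$
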